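# Crossing-Free Designs for Quantile-Regression-Based Generative Metamodeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile-regression-based generative metamodels treat a fitted curve as a conditional quantile function, although the curve and its estimated gradient can point in the wrong direction. Since a simulation analyst chooses the covariates, we ask where the design alone rules this out, whatever the simulator returns. For a replicated design, the answer is an explicit polytope around the centroid. Inside it, ordinary regression quantiles, with ties broken by least squares, never cross, and the gradient estimator of E-QRGMM is nonnegative. At each point outside it, crossing occurs with probability tending to one, even under a correct model. The polytope is the whole convex hull of the design exactly when the design is series-parallel. For such designs, the exact quantile process is obtained by sorting and merging, without linear programming. With $d$ covariates, the inradius of the polytope is at most $d^{-1/2}$ times the radius of the design, and this is sharp. For random designs, we determine the limit of the largest distance between two levels whose fitted quantiles can be reversed. Under central symmetry, it equals one minus twice the halfspace depth of the covariate value.

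**Keywords:** generative metamodeling; quantile regression; quantile crossing; experimental design; halfspace depth

## 1. Introduction

Generative metamodels replace a slow simulator by a fast sampler. Quantile-regression-based generative metamodeling (QRGMM; Hong et al., 2023) fits linear regression quantiles $\hat Q(\tau\mid x)=x^\top\hat\beta(\tau)$ on a grid, interpolates them, and evaluates the result at a uniform random level. Its efficient variant E-QRGMM (Liang and Zhang, 2026) makes bootstrap retraining cheaper by using a coarser grid together with the gradient estimator

$$
\hat D(\tau\mid x)=x^\top\hat\Lambda(\tau)^{-1}\bar x,\qquad
\hat\Lambda(\tau)=\frac1{2n\delta_n}\sum_{i=1}^n x_ix_i^\top\,\mathbf 1\{|y_i-x_i^\top\hat\beta(\tau)|<\delta_n\}.\tag{1}
$$

Neither construction ensures that $\hat Q$ increases in $\tau$ or that $\hat D$ is nonnegative. When monotonicity fails, the sampler still runs, but its quantiles are no longer the fitted ones, and $\hat D$ cannot be read as a reciprocal density.

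Formula (1) suggests a remedy. The outputs enter it only through nonnegative weights on the matrices $x_ix_i^\top$, while the vectors $x_i$ are chosen by the analyst. This leads to our question: *at which covariate values does the design alone force the fitted quantiles to be monotone, and which designs force this on their whole convex hull?* Such a guarantee would also cover misspecified models, as in the inventory study of Liang and Zhang (2026).

The contributions are as follows.

- We identify the *safe region* of a replicated design. Crossing can be excluded for all outputs inside it, and has probability tending to one outside it (Theorem 1). The same region determines the sign of (1) (Proposition 1).
- We classify the designs that are safe on their whole convex hull (Theorem 2) and give a sharp bound on the inradius of any safe region (Theorem 3). With $p$ regression coefficients, these designs allow an exact refit at all quantile levels in $O(np)$ operations per bootstrap replicate (Proposition 2).
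- For random designs, we find how far apart two levels must be to exclude crossing (Theorem 4). For centrally symmetric designs, the threshold is $1-2\operatorname{dep}(x)$, where $\operatorname{dep}$ is halfspace depth.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the designs and the algorithm, Section 5 states the theorems, and Section 6 works out examples. Section 7 concludes. The proofs are in the appendices.

## 2. Related literature

**Quantile crossing.** Bassett and Koenker (1982) proved that regression quantiles are monotone at the design centroid; see also Koenker (2005, Section 2.5). Monotonicity on the convex hull is immediate for a saturated design, where the fit interpolates $p$ sample quantiles. To our knowledge, these are the only general guarantees for the unconstrained estimator that hold for all outputs. Neocleous and Portnoy (2008) obtain monotonicity with probability tending to one on suitable grids, under a correct model.

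Other work changes the estimator, through model restrictions (He, 1997), constraints (Bondell et al., 2010), rearrangement (Chernozhukov et al., 2010) or reparametrization (Yang and Tokdar, 2017). We keep the estimator and find the full extent of both the centroid property and the saturated case.

**Generative metamodeling and computation.** Hong et al. (2023) take the dataset as given and leave experimental design for future work. The derivative identity behind (1) also appears in Chernozhukov et al. (2022), whose fast algorithms, like E-QRGMM, work on a grid of levels.

**Series-parallel networks.** Several of our tools come from network theory. Duffin (1965) showed that series-parallel networks are those in which the directions of the currents do not depend on the resistances. Theorem 2 is a regression counterpart, with conditional densities in the role of conductances and with no graph given in advance.

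The proof of Theorem 1(a) uses elementary vectors (Rockafellar, 1969) and an exchange argument of the kind developed by Granot and Veinott (1985) for network flows. The combinatorial step in Theorem 2 uses the characterization of read-once functions (Gurvich, 1977; Karchmer et al., 1993). That step is also closely related to Brylawski's (1971) characterization of series-parallel matroids and Zaslavsky's (1975) count of bounded regions. Algorithm 1 adapts the series-parallel composition of cost functions used by Bein et al. (1985).

## 3. Problem formulation

Covariates have the form $x=(1,z^\top)^\top\in\mathbb R^p$, where $z\in\mathbb R^d$ and $p=d+1\ge2$. We identify $x$ with $z$ when speaking of balls, simplices and interiors.

A *design* consists of distinct *sites* $x_1,\dots,x_k$ spanning $\mathbb R^p$, with $n_j\ge1$ runs at site $j$. Write

$$
n=\sum_j n_j,\qquad w_j=n_j/n,\qquad \bar x=\sum_jw_jx_j,\qquad \mathcal X=\operatorname{conv}\{x_1,\dots,x_k\}.
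$$

Let $G_1,\dots,G_k$ be distribution functions with finite means $m_1,\dots,m_k$. A regression quantile at level $\tau\in(0,1)$ is a minimizer of the convex, coercive function

$$
L_\tau(b)=\sum_jw_j\int_0^{x_j^\top b}\{G_j(y)-\tau\}\,dy .
$$

If $G_j$ is the empirical distribution of the outputs at site $j$, then $L_\tau$ is the average pinball loss up to an additive constant. Other choices of $G_j$ give the population problem, its convolution-smoothed version, and the bootstrap with resampling within sites.

A vector $b$ minimizes $L_\tau$ if and only if

$$
\sum_jw_ja_jx_j=\tau\bar x\quad\text{for some }a_j\in[G_j(x_j^\top b\,-),\,G_j(x_j^\top b)].\tag{2}
$$

Minimizers need not be unique. We let $\hat\beta(\tau)$ be the unique one with the smallest value of

$$
T(b)=\sum_jw_j(x_j^\top b-m_j)^2 .
$$

For data, this is the regression quantile with the least residual sum of squares.

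Minimizers $b,b'$ at levels $\tau<\tau'$ *cross at* $x^*$ if $x^{*\top}b'<x^{*\top}b$. Our goal is to determine when the design excludes this event. We do not assume that the linear quantile model is correct unless we say so.

## 4. Crossing-free generative metamodeling

Section 4.1 derives the safe region from the gradient estimator. Section 4.2 introduces series-parallel designs, and Section 4.3 shows how to train on them.

### 4.1. Sign of the gradient

Call $v\ne0$ *elementary* if it is orthogonal to $p-1$ linearly independent sites. Thus $x^\top v=0$ describes a hyperplane spanned by sites. The *safe region* is

$$
\mathcal S=\{x=(1,z^\top)^\top:\ (x^\top v)(\bar x^\top v)\ge0\ \text{ for every elementary }v\}.\tag{3}
$$

To construct it, draw every hyperplane that is spanned by sites and misses the centroid, and keep the closed cell containing the centroid. The facet hyperplanes of $\mathcal X$ are among those drawn. Hence $\mathcal S\subseteq\mathcal X$ is a polytope with $\bar x$ in its interior.

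**Proposition 1 (Sign of the gradient).** *Let $\Lambda=\sum_jf_jx_jx_j^\top$ be invertible, with all $f_j\ge0$. Then*

$$
x^\top\Lambda^{-1}\bar x=\frac1{\det\Lambda}\sum_{|S|=p-1}\Big(\prod_{j\in S}f_j\Big)\det[X_S,x]\,\det[X_S,\bar x],\tag{4}
$$

*where $X_S$ has columns $x_j$, $j\in S$. In particular, the estimator (1) is nonnegative on $\mathcal S$ whenever it is defined, for all outputs and bandwidths.*

*For each $x^*\notin\mathcal S$, there are centered normal distributions $G_j$ for which $\tau\mapsto x^{*\top}\hat\beta(\tau)$ has a negative derivative at $1/2$.*

### 4.2. Series-parallel designs

For a nonempty set $A$ of sites, let $w_A$ be its total weight, $\bar x_A$ its weighted centroid and $V_A$ its linear span. A partition $A=A_1\cup A_2$ into nonempty sets is

- a *series* split if $V_{A_1}\cap V_{A_2}=\{0\}$;
- a *parallel* split if $\bar x_{A_1}=\bar x_{A_2}$ and $V_{A_1}\cap V_{A_2}=\mathbb R\bar x_A$.

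A design is *series-parallel* if repeated splits of these two kinds reduce it to single sites. The splits form a binary tree.

Saturated designs use only series splits. A second example is the *foldover design* with sites $c\pm a_1,\dots,c\pm a_d$, where the $a_i\in\mathbb R^d$ are linearly independent and the two members of each pair are equally replicated. Each pair is in series, and the pairs are in parallel. Any number of runs at $c$ may be added.

### 4.3. Grid-free training and bootstrap

On a series-parallel design, quantile regression reduces to averaging quantile functions and averaging distribution functions. Attach a distribution $G_A$, with quantile function $Q_A$, to every node of the tree. At a leaf, use the empirical distribution. At an internal node, put $\pi=w_{A_1}/w_A$ and

$$
\begin{aligned}
Q_A&=\pi Q_{A_1}+(1-\pi)Q_{A_2}&&\text{(series)},\\
G_A&=\pi G_{A_1}+(1-\pi)G_{A_2}&&\text{(parallel)}.
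\end{aligned}\tag{5}
$$

A *state* of $A$ is a point of the completed graph

$$
\Gamma_A=\{(t,q):G_A(q-)\le t\le G_A(q)\}.
$$

At a series node, the section of $\Gamma_A$ at a fixed $t$ is the $\pi$-weighted average of the children's sections. At a parallel node, the same holds for sections at a fixed $q$.

To *split* a state, keep this fixed coordinate and give each child the point with the same relative position in its own section. If the sections are half-lines, which happens at a series node with $t\in\{0,1\}$, use the same distance from the endpoint. In all cases, the parent's state is the $\pi$-weighted average of the children's states.

> **Algorithm 1. Exact generative metamodel on a series-parallel design**
>
> *Offline stage.* Sort the outputs at each site and compute (5) from the leaves to the root. For each bootstrap replicate, resample within sites and recompute (5).
>
> *Online stage.* Write the observed covariate as $x^*=\sum_j\lambda_jx_j$. For each required observation:
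> 1. Draw $\tau\sim\mathcal U(0,1)$ and give the root the state $(\tau,Q_{\rm root}(\tau))$.
> 2. Split states down the tree, obtaining $(t_j,q_j)$ at site $j$.
> 3. Return $\sum_j\lambda_jq_j$.

**Proposition 2 (Exactness and cost).** *For every $\tau\in(0,1)$, there is a minimizer $b$ of $L_\tau$ with $q_j=x_j^\top b$ for all $j$. Each $q_j$ is nondecreasing in $\tau$, so the returned value is nondecreasing in $\tau$ for every $x^*\in\mathcal X$.*

*After the initial sort, each fit or bootstrap refit takes $O(np)$ arithmetic operations. Given the $\lambda_j$, each generated observation takes $O(p\log n)$ operations.*

The algorithm has its own rule for ties, which may differ from the least-squares rule.

## 5. Theoretical analysis

We begin with two lemmas about the difference between two regression quantiles.

**Lemma 1 (Increments).** *Let $b,b'$ be minimizers at levels $\tau<\tau'$. There are numbers $e_j\in[-1,1]$ such that*

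$$
\sum_jw_je_jx_j=(\tau'-\tau)\bar x,\qquad e_j\,x_j^\top(b'-b)\ge0\quad\text{for all }j.
$$

*Moreover, $|e_j|$ lies between the $G_j$-masses of the open and the closed interval with endpoints $x_j^\top b$ and $x_j^\top b'$.*

**Lemma 2 (Elementary decomposition; Rockafellar, 1969).** *Every $u\ne0$ is a finite sum of elementary vectors $v$ such that, for each $j$, the number $x_j^\top v$ is either zero or has the same strict sign as $x_j^\top u$.*

### 5.1. Replicated designs

The following assumption is needed only to show that crossing outside $\mathcal S$ occurs for well-behaved simulators.

**Assumption 1.** The sites and weights are fixed, and $n\to\infty$ through values for which every $nw_j$ is an integer. The outputs are independent, with continuous distribution function $F_j$ at site $j$. There are levels $0<\tau_{\mathsf L}<\tau_{\mathsf U}<1$ and vectors $\beta(\tau)$ such that $F_j(x_j^\top\beta(\tau))=\tau$ for all $j$ and all $\tau\in[\tau_{\mathsf L},\tau_{\mathsf U}]$. Each $F_j$ has a positive continuous density on a neighborhood of $[x_j^\top\beta(\tau_{\mathsf L}),x_j^\top\beta(\tau_{\mathsf U})]$.

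**Theorem 1 (Crossing dichotomy).**

*(a) If $x^*\in\mathcal S$, then $\tau\mapsto x^{*\top}\hat\beta(\tau)$ is nondecreasing on $(0,1)$ for every choice of $G_1,\dots,G_k$.*

*(b) If $x^*\notin\mathcal S$ and Assumption 1 holds, then with probability tending to one there are two levels at which every pair of sample minimizers crosses at $x^*$.*

By part (b), no rule for breaking ties enlarges the safe region. We call a design *crossing-free* if $\mathcal S=\mathcal X$.

**Theorem 2 (Classification).** *The following are equivalent.*

*(i) The design is crossing-free.*

*(ii) Every $d$-dimensional closed simplex whose vertices are sites contains the centroid.*

*(iii) The design is series-parallel.*

*Such a design has at most $2d$ sites other than its centroid.*

Foldover designs attain this bound. They also attain the next one, which applies to all designs.

**Theorem 3 (Largest safe ball).** *If the sites lie in a Euclidean ball of radius $R$ and $\mathcal S$ contains a ball of radius $r$, then*

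$$
r\le R/\sqrt d .
$$

*Equality holds for a foldover design with orthogonal $a_1,\dots,a_d$ of length $R$. For saturated designs, $r\le R/d$.*

To protect a ball of covariate values, the analyst must therefore simulate over a radius at least $\sqrt d$ times as large. Saturated designs need a factor $d$.

### 5.2. Random designs and coarse grids

E-QRGMM fits only widely spaced levels in the central region. We now determine how much protection this spacing gives when the covariates are drawn at random.

**Assumption 2.** The vectors $z_1,z_2,\dots$ are independent draws from an absolutely continuous law with bounded support, and there is one run at each.

For the first $n$ sites, define the *crossing gap* $g_n(x^*)$ as the supremum of $\tau'-\tau$ over all outputs $y\in\mathbb R^n$ and all minimizers at levels $\tau<\tau'$ that cross at $x^*$. Put $g_n(x^*)=0$ if there are none. Levels farther apart than $g_n(x^*)$ cannot cross at $x^*$, however ties are broken.

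For a random covariate $x$, let $\mu=\mathbb E[x]$ and $s_u=\operatorname{sign}(x^\top u)$. For $u\ne0$, define

$$
H(u)=\inf_{v:\ \mu^\top v=1}\mathbb E\big[(s_u\,x^\top v)_+\big],\qquad
g(x^*)=\sup_{u\ne0:\ x^{*\top}u\le0}H(u).\tag{6}
$$

The halfspace depth $\operatorname{dep}(x^*)$ is the infimum of the probabilities of the closed halfspaces containing $x^*$ (Tukey, 1975).

**Theorem 4 (Crossing gap).** *Under Assumption 2, fix $x^*$.*

*(a) Almost surely, $g_n(x^*)\to g(x^*)$.*

*(b) If $0<h<g(x^*)$, there is a simulator $Y(x)\sim\mathcal N(0,\sigma^2(x))$, with $\sigma$ bounded and almost surely positive, whose sample regression quantiles at levels $(1-h)/2$ and $(1+h)/2$ cross at $x^*$ for all large $n$, almost surely.*

*(c) If the covariate law is centrally symmetric, then*

$$
g(x^*)=1-2\operatorname{dep}(x^*).
$$

For a symmetric design, a grid of spacing $h$ thus eventually protects each point of depth greater than $(1-h)/2$, and fails to protect each point of smaller depth.

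## 6. Examples

The examples below are exact consequences of the theorems.

### 6.1. Small replicated designs

Take one covariate with sites $-1,0,1$. If the two ends are equally replicated, the design is crossing-free. If the site $1$ has more runs than the site $-1$, then $\mathcal S=[0,1]$. Under Assumption 1, crossing at any fixed $z<0$ then has probability tending to one.

The balanced $2^2$ factorial is a foldover design, so it is crossing-free on the square. Definitive screening designs with $2d+1$ sites (Jones and Nachtsheim, 2011) are foldover designs with a center point. When equally replicated and of full rank, they are crossing-free on their convex hulls.

For $d\ge3$, the $2^d$ factorial has too many sites to be crossing-free. For the balanced design on $\{-1,1\}^3$, the spanned planes that miss the origin are $z_i=\pm1$ and $\pm z_1\pm z_2\pm z_3=1$. Its safe region is the octahedron $\|z\|_1\le1$, which occupies one sixth of the cube.

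### 6.2. The synthetic benchmark of E-QRGMM

Liang and Zhang (2026) draw covariates uniformly from $[0,10]\times[-5,5]\times[0,5]$ and evaluate the metamodel at $(4,-1,3)$. After the box is rescaled to $[-1,1]^3$, this point is $z^*=(-0.2,-0.2,0.2)$.

The sum of three independent $\mathcal U(-1,1)$ variables has density $(3-s^2)/8$ on $[-1,1]$. Applying Theorem 4(c) with the halfspace $-z_1-z_2+z_3\ge0.6$ gives

$$
g(x^*)\ge\int_{-0.6}^{0.6}\frac{3-s^2}{8}\,ds=0.432 .
$$

Hence there is a centered heteroscedastic normal simulator for which the fitted $0.3$-quantile at this point eventually exceeds the fitted $0.7$-quantile. This simulator violates the linear quantile model, unlike those in their synthetic experiments.

If the runs are instead divided equally among the six face centers, then $z^*$ is safe, since $\|z^*\|_1=0.6$. No simulator can then make $\hat\beta$ cross there.

## 7. Conclusion and discussion

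The design determines where regression quantiles are monotone for all outputs. For replicated designs this is the polytope $\mathcal S$, which fills the convex hull exactly in the series-parallel case. For symmetric random designs, halfspace depth determines how far apart the levels must be.

The guarantees have the following limits.

- Parallel splits require exact balance, so the bootstrap must resample within sites. We make no new claim about its coverage.
- Monotone values and nonnegative gradients do not make a cubic Hermite interpolant monotone. One may cap each gradient at three times the adjacent secant slopes (Fritsch and Carlson, 1980), interpolate linearly, or use Algorithm 1.
- Theorem 1(b) concerns growing replication. With few runs per site, crossing may also be impossible at some points outside $\mathcal S$.
- With nonlinear basis functions, Theorems 1 and 2 apply to the feature vectors. A strictly convex feature can place intermediate covariate values outside their convex hull.

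Crossing-free designs have at most $2d+1$ sites, which limits their ability to reveal lack of fit. Formula (6) offers a way to study the trade-off between filling the covariate space and keeping the crossing gap small.

## References

Bassett, G., Koenker, R., 1982. An empirical quantile function for linear models with iid errors. *J. Amer. Statist. Assoc.* 77, 407–415.

Bein, W.W., Brucker, P., Tamir, A., 1985. Minimum cost flow algorithms for series-parallel networks. *Discrete Appl. Math.* 10, 117–124.

Bondell, H.D., Reich, B.J., Wang, H., 2010. Noncrossing quantile regression curve estimation. *Biometrika* 97, 825–838.

Brylawski, T., 1971. A combinatorial model for series-parallel networks. *Trans. Amer. Math. Soc.* 154, 1–22.

Chernozhukov, V., Fernández-Val, I., Galichon, A., 2010. Quantile and probability curves without crossing. *Econometrica* 78, 1093–1125.

Chernozhukov, V., Fernández-Val, I., Melly, B., 2022. Fast algorithms for the quantile regression process. *Empirical Economics* 62, 7–33.

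Duffin, R.J., 1965. Topology of series-parallel networks. *J. Math. Anal. Appl.* 10, 303–318.

Fritsch, F.N., Carlson, R.E., 1980. Monotone piecewise cubic interpolation. *SIAM J. Numer. Anal.* 17, 238–246.

Granot, F., Veinott, A.F., 1985. Substitutes, complements and ripples in network flows. *Math. Oper. Res.* 10, 471–497.

Gurvich, V.A., 1977. On repetition-free Boolean functions. *Uspekhi Mat. Nauk* 32(1), 183–184.

He, X., 1997. Quantile curves without crossing. *Amer. Statist.* 51, 186–192.

Hong, L.J., Hou, Y., Zhang, Q., Zhang, X., 2023. Learning to simulate: Generative metamodeling via quantile regression. arXiv:2311.17797.

Jones, B., Nachtsheim, C.J., 2011. A class of three-level designs for definitive screening in the presence of second-order effects. *J. Qual. Technol.* 43, 1–15.

Karchmer, M., Linial, N., Newman, I., Saks, M., Wigderson, A., 1993. Combinatorial characterization of read-once formulae. *Discrete Math.* 114, 275–282.

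Koenker, R., 2005. *Quantile Regression*. Cambridge University Press.

Liang, Z., Zhang, Q., 2026. E-QRGMM: Efficient generative metamodeling for covariate-dependent uncertainty quantification. arXiv:2601.19256.

Neocleous, T., Portnoy, S., 2008. On monotonicity of regression quantile functions. *Statist. Probab. Lett.* 78, 1226–1229.

Rockafellar, R.T., 1969. The elementary vectors of a subspace of $\mathbb R^N$. In: *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, 104–127.

Rockafellar, R.T., 1970. *Convex Analysis*. Princeton University Press.

Tukey, J.W., 1975. Mathematics and the picturing of data. *Proc. International Congress of Mathematicians*, vol. 2, 523–531.

Yang, Y., Tokdar, S.T., 2017. Joint estimation of quantile planes over arbitrary predictor spaces. *J. Amer. Statist. Assoc.* 112, 1107–1120.

Zaslavsky, T., 1975. Facing up to arrangements. *Mem. Amer. Math. Soc.*, no. 154.

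## Appendix A. Proofs for Section 4

### Proof of Proposition 1

We have

$$
\Lambda+\bar xx^\top=[f_1x_1,\dots,f_kx_k,\bar x]\,[x_1,\dots,x_k,x]^\top .
$$

The determinant of the left side is $(1+x^\top\Lambda^{-1}\bar x)\det\Lambda$. Expand the determinant of the right side by the Cauchy–Binet formula. The terms that omit the last column sum to $\det\Lambda$, and the others give (4).

If $X_S$ has rank $p-1$, then $\det[X_S,x]=x^\top v$ for an elementary $v$. Otherwise its term vanishes. Every term of (4) is therefore nonnegative on $\mathcal S$.

If $x^*\notin\mathcal S$, some $S$ satisfies $\det[X_S,x^*]\det[X_S,\bar x]<0$. Put $f_j=t$ for $j\in S$ and $f_j=1$ otherwise. This term has order $t^{p-1}$ and all others are $O(t^{p-2})$, so (4) is negative for large $t$.

Take $G_j=\mathcal N(0,\sigma_j^2)$ with $\sigma_j=w_j/(\sqrt{2\pi}f_j)$. At $\tau=1/2$, equation (2) has solution $b=0$ and Jacobian $\Lambda$. The implicit function theorem gives $\hat\beta'(1/2)=\Lambda^{-1}\bar x$. $\square$

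### Proof of Proposition 2

*Step 1: Optimality.* We prove two statements by induction for a node $A$ with state $(t,q)$:

- some linear functional on $V_A$ takes the value $q_j$ at each $x_j$, $j\in A$, and the value $q$ at $\bar x_A$;
- $\sum_{j\in A}w_jt_jx_j=t\,w_A\bar x_A$.

Both hold at a leaf. At a series node, the children's functionals extend to the direct sum of their spans. The extension takes the value $q$ at $\bar x_A$ by averaging. Both children have level $t$, which gives the second statement.

At a parallel node, both functionals equal $q$ at $\bar x_A$. They therefore agree on $V_{A_1}\cap V_{A_2}$ and extend to $V_A$. The children have a common centroid and their levels average to $t$, which gives the second statement.

At the root, the two statements give (2) with $a_j=t_j$.

*Step 2: Monotonicity.* Each $\Gamma_A$ is totally ordered coordinatewise, and the root's state increases with $\tau$. Suppose a parent's state increases. If the coordinate passed to the children increases strictly, their states increase by total ordering. If it is unchanged, the position in the section increases, so neither child's state decreases. By induction, every $q_j$ is nondecreasing.

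The returned value is $x^{*\top}b$. For $x^*\in\mathcal X$, this is a fixed convex combination of the $q_j$.

*Step 3: Cost.* Under either rule in (5), the number of atoms is at most the sum of the children's numbers of atoms. Each node is computed by one merge, in $O(n)$ operations. There are $k-1\le2d$ internal nodes by Theorem 2. Resampling only changes multiplicities, so no further sorting is needed. A draw uses a bounded number of binary searches per node. $\square$

## Appendix B. Proofs for Section 5

We use the following standard fact. If finite convex functions converge on a dense set to a finite convex function with a unique minimizer, then they converge locally uniformly (Rockafellar, 1970, Theorem 10.8), and their minimizers converge to that minimizer. Together with the strong law, this gives consistency of sample regression quantiles whenever the population minimizer is unique.

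### Proofs of Lemmas 1 and 2

For Lemma 1, take $a_j,a_j'$ from (2) at the two levels and put $e_j=a_j'-a_j$. Subtraction gives the vector identity. Write $q=x_j^\top b$ and $q'=x_j^\top b'$. If $q<q'$, then

$$
0\le G_j(q'-)-G_j(q)\le e_j\le G_j(q')-G_j(q-).
$$

The case $q>q'$ is symmetric. If $q=q'$, then $|e_j|$ is at most the mass at $q$.

For Lemma 2, consider the cone of vectors $v$ satisfying $(x_j^\top u)(x_j^\top v)\ge0$ for all $j$, and $x_j^\top v=0$ whenever $x_j^\top u=0$. It contains $u$, and it is pointed because the sites span $\mathbb R^p$. It is therefore generated by its extreme rays. Each extreme ray has $p-1$ linearly independent active constraints, so its generators are elementary. $\square$

### Proof of Theorem 1

*Step 1: Part (a).* Let $b=\hat\beta(\tau)$ and $b'=\hat\beta(\tau')$, with $\tau<\tau'$ and $b\ne b'$. Decompose $u=b'-b$ by Lemma 2, and let $v$ be a summand. The numbers $x_j^\top v$ and $x_j^\top(u-v)$ never have opposite signs. Hence every convex $\phi:\mathbb R\to\mathbb R$ satisfies

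$$
\phi(x_j^\top(b+v))+\phi(x_j^\top(b'-v))\le\phi(x_j^\top b)+\phi(x_j^\top b').
$$

Applying this site by site gives

$$
\begin{aligned}
L_\tau(b+v)+L_{\tau'}(b'-v)&\le L_\tau(b)+L_{\tau'}(b')+(\tau'-\tau)\bar x^\top v,\\
T(b+v)+T(b'-v)&\le T(b)+T(b').
\end{aligned}
$$

If $\bar x^\top v\le0$, the first inequality shows that $b+v$ and $b'-v$ are minimizers at their respective levels. The rule for ties then gives $T(b+v)>T(b)$ and $T(b'-v)>T(b')$, contradicting the second inequality.

Thus every summand has $\bar x^\top v>0$. For $x^*\in\mathcal S$, every summand then has $x^{*\top}v\ge0$, and so $x^{*\top}u\ge0$.

*Step 2: Constants for part (b).* Choose an elementary $v$ with $\bar x^\top v=1$ and $x^{*\top}v<0$. Put

$$
S=\{j:x_j^\top v=0\},\qquad \|u\|_X=\max_j|x_j^\top u|,\qquad \Delta=1+\sum_j|x_j^\top v|.
$$

Let $\kappa$ be the maximum of $|\bar x^\top v'|/|x_j^\top v'|$ over elementary $v'$ and sites with $x_j^\top v'\ne0$. It is finite because there are finitely many elementary directions. Fix an integer $M>\kappa\Delta$.

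As $\eta\downarrow0$, the compact sets

$$
U_\eta=\{u:\ \|u\|_X=1,\ \bar x^\top u\ge0,\ |x_j^\top u|\le\eta\text{ for }j\in S\}
$$

decrease to $\{v/\|v\|_X\}$. Fix $\eta\in(0,1)$ such that $x^{*\top}u<0$ on $U_\eta$.

*Step 3: A local pattern forces crossing.* Almost surely, the outputs at each site are distinct. Let $b$ be a sample minimizer at a level $\tau\in(\Delta/n,1-\Delta/n)$. For an output $y$ at site $j$, call $n(y-x_j^\top b)$ its scaled residual. Say that $b$ is *pinned* if:

- each site in $S$ has at least $M$ scaled residuals in each of $(-\eta,0)$ and $(0,\eta)$;
- no site outside $S$ has a nonzero scaled residual in $[-1,1]$.

Suppose $b$ is pinned, and let $b_+$ be any minimizer at level $\tau+\Delta/n$. Put $u=n(b_+-b)$ and $c_j=n_je_j$, with $e_j$ from Lemma 1. Then

$$
\sum_jc_jx_j=\Delta\bar x,\qquad c_jx_j^\top u\ge0.
$$

In particular, $\bar x^\top u\ge0$.

If $x_j^\top u\ne0$, some summand $v'$ in the decomposition of $u$ has $x_j^\top v'\ne0$. All terms in $\sum_ic_ix_i^\top v'=\Delta\bar x^\top v'$ are nonnegative, so $|c_j|\le\kappa\Delta<M$. By the lower bound in Lemma 1, it follows that $|x_j^\top u|<\eta$ for every $j\in S$.

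If $\|u\|_X\le1$, the upper bound in Lemma 1 gives $|c_j|\le1$ for $j\notin S$. Then

$$
\Delta=\sum_{j\notin S}c_jx_j^\top v\le\Delta-1,
$$

which is impossible. Therefore $\|u\|_X>1$, so $u/\|u\|_X\in U_\eta$ and $x^{*\top}b_+<x^{*\top}b$.

For any minimizer $b_-$ at level $\tau-\Delta/n$, the same argument with $u=n(b-b_-)$ gives $x^{*\top}b<x^{*\top}b_-$. Every pair $b_-,b_+$ thus crosses at $x^*$.

*Step 4: Conditioning on residual signs.* Fix $N$ levels $\tau_1<\dots<\tau_N$ in $[\tau_{\mathsf L},\tau_{\mathsf U}]$. Let $b_\ell$ be the lexicographically smallest sample minimizer at $\tau_\ell$.

The covariates of the runs with zero residual at $b_\ell$ span $\mathbb R^p$. Otherwise, the loss would be locally affine, hence locally constant, along a line through $b_\ell$. That line would contain a lexicographically smaller minimizer.

Let $\mathcal G$ be generated by the residual signs of all runs at the $N$ fits, together with the outputs of the runs that have zero residual at some fit. By the preceding paragraph, the $b_\ell$ are $\mathcal G$-measurable.

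For small $u$, the difference $L_{\tau_\ell}(b_\ell+u)-L_{\tau_\ell}(b_\ell)$ depends on the outputs only through their residual signs. By convexity, this difference decides whether $b_\ell$ is the lexicographically smallest minimizer. Hence the remaining outputs may be varied freely within the open intervals prescribed by their signs, without changing any $b_\ell$. Given $\mathcal G$, these outputs are therefore independent, and each has its original law restricted to its interval.

*Step 5: The pattern occurs.* The population loss has a positive definite Hessian at $\beta(\tau_\ell)$, so $b_\ell\to\beta(\tau_\ell)$ in probability. With probability tending to one, the fitted values at site $j$ cut the line into $N+1$ open intervals, whose $F_j$-masses have positive limits. By the Glivenko–Cantelli theorem, each such interval $I$ contains $nw_jF_j(I)(1+o_p(1))$ outputs.

The definition of pinning uses two windows at each site and level, one on each side of the fitted value. With probability tending to one, the windows at each site are disjoint and each lies in one of these intervals. By Step 4, their conditional counts are multinomial within an interval and independent across intervals and sites.

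The conditional law of these counts thus converges, in probability, to that of independent Poisson variables. A window of length $a/n$ at site $j$ and level $\tau_\ell$ has limiting mean $a\nu_j(\tau_\ell)$, where

$$
\nu_j(\tau)=w_jF_j'(x_j^\top\beta(\tau)).
$$

By bounded convergence, the probability that no $b_\ell$ is pinned tends to $\prod_{\ell=1}^N(1-\rho(\tau_\ell))$, where

$$
\rho(\tau)=\prod_{j\in S}\mathbb P\{\operatorname{Poisson}(\eta\nu_j(\tau))\ge M\}^2\prod_{j\notin S}e^{-2\nu_j(\tau)}.
$$

The function $\rho$ is bounded away from zero on $[\tau_{\mathsf L},\tau_{\mathsf U}]$. Since $N$ is arbitrary, Step 3 proves part (b). $\square$

### Proof of Theorem 2

We identify sites with their indices. A *basis* is a set of $p$ linearly independent sites. Condition (ii) says that $\bar x$ has nonnegative coefficients in every basis. In this form, it also makes sense for a subdesign $A$, with $\bar x_A$ and $V_A$ in place of $\bar x$ and $\mathbb R^p$.

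*Step 1: Equivalence of (i) and (ii).* Since $\mathcal S\subseteq\mathcal X$ is convex, (i) says that $(x_j^\top v)(\bar x^\top v)\ge0$ for all sites and all elementary $v$.

If $x_j^\top v\ne0$, then $x_j$ and $p-1$ independent sites orthogonal to $v$ form a basis. The coefficient of $x_j$ in the expansion of $\bar x$ is $\bar x^\top v/x_j^\top v$. Every coefficient in every basis arises in this way, which proves the equivalence.

*Step 2: Behavior under splits.* We show that, given a series or parallel split, (ii) holds for the design if and only if it holds for both parts.

For a series split, the bases are exactly the unions of bases of the parts. The claim follows from $\bar x=w_{A_1}\bar x_{A_1}+w_{A_2}\bar x_{A_2}$.

For a parallel split, $\dim V_{A_1}+\dim V_{A_2}=p+1$. Every basis therefore contains a basis of at least one part, and the expansion of $\bar x$ uses only that part. Conversely, a basis of either part extends to a basis of $\mathbb R^p$ without changing the expansion. This proves the claim.

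By induction, (iii) implies (ii). For the converse, it suffices to find one split of a design that satisfies (i) and (ii) and has at least two sites.

*Step 3: A Boolean function.* For a set $A$ of sites, let $\varphi(A)=1$ if $\bar x\in V_A$ and $\varphi(A)=0$ otherwise, with $V_\emptyset=\{0\}$. A *minterm* is a minimal set $I$ with $\varphi(I)=1$. A *maxterm* is a minimal set $J$ with $\varphi(J^c)=0$. We use the following result of Gurvich (1977); see also Karchmer et al. (1993).

> A nonconstant monotone Boolean function can be written with AND and OR gates, using each variable at most once, if and only if every minterm meets every maxterm in exactly one element.

The minterms are the linearly independent sets $I$ such that $\bar x=\sum_{j\in I}\lambda_jx_j$ with all $\lambda_j\ne0$. By (ii), these coefficients are positive.

The maxterms are the sets $J=\{j:x_j^\top v\ne0\}$ with $v$ elementary and $\bar x^\top v=1$. Indeed, a maximal set whose span misses $\bar x$ contains every site in its span. It also has rank $p-1$, since otherwise a site outside the span of that set and $\bar x$ could be added. Conversely, the sites orthogonal to such a $v$ form a maximal set of this kind. By (i), $x_j^\top v>0$ on $J$.

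*Step 4: Minterms and maxterms meet once.* Take $I,J,\lambda,v$ as above. Since $1=\sum_{j\in I\cap J}\lambda_jx_j^\top v$, the intersection is nonempty.

Suppose $|I\cap J|\ge2$. Among the bases $B\supseteq I$, choose one that minimizes $|B\cap J|$, and put $\lambda_i=0$ on $B\setminus I$. Since $|B\setminus J|\le p-2$, some site $s\notin J$ lies outside the span of $B\setminus J$.

Write $x_s=\sum_{i\in B}\gamma_ix_i$. The coefficients on $B\cap J$ are not all zero, and

$$
\sum_{i\in B\cap J}\gamma_i\,x_i^\top v=0.
$$

Hence $\gamma_i<0$ for some $i\in B\cap J$. Replacing $i$ by $s$ gives a basis in which the coefficient of $x_s$ in $\bar x$ is $\lambda_i/\gamma_i$. Condition (ii) forces $\lambda_i=0$, so $i\notin I$. The new basis still contains $I$ and has fewer elements in $J$, a contradiction.

*Step 5: The top gate gives a split.* The facet normals of $\mathcal X$, viewed as vectors $v\in\mathbb R^p$, are elementary and are not orthogonal to $\bar x$. They span $\mathbb R^p$, because the cone over $\mathcal X$ is pointed. Every site therefore belongs to a maxterm, so $\varphi$ depends on every variable. By Steps 3 and 4, $\varphi$ is the AND or the OR of two monotone functions on the nonempty parts $A_1,A_2$ of a partition.

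In the AND case, every maxterm lies within one part. Each facet normal is then orthogonal to $V_{A_1}$ or to $V_{A_2}$. Since these normals span $\mathbb R^p$, we get $V_{A_1}\cap V_{A_2}=\{0\}$. The split is series.

In the OR case, every minterm lies within one part. The vertices of the polytope

$$
\Pi=\Big\{\lambda\ge0:\sum_j\lambda_jx_j=\bar x\Big\}
$$

are supported on minterms. Thus the linear map $\lambda\mapsto\sum_{j\in A_1}\lambda_jx_j$ sends $\Pi$ into $\mathbb R\bar x$. Applying it to $w\in\Pi$ and comparing first coordinates gives $\bar x_{A_1}=\bar x$. Hence also $\bar x_{A_2}=\bar x$.

Now let $\xi\in V_{A_1}\cap V_{A_2}$, and write

$$
\xi=\sum_{j\in A_1}\gamma_jx_j=-\sum_{j\in A_2}\gamma_jx_j.
$$

All weights are positive, so $w+\varepsilon\gamma\in\Pi$ for small $\varepsilon>0$. Applying the same map gives $\xi\in\mathbb R\bar x$. The split is parallel.

*Step 6: Number of sites.* We show by induction that a series-parallel design of rank $p$ has at most $2p-2$ sites other than its centroid. This holds for a single site.

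For a series split, the ranks satisfy $p_1+p_2=p$. There are at most $(2p_1-1)+(2p_2-1)=2p-2$ sites in total. For a parallel split, $p_1+p_2=p+1$ and the centroid is common. There are at most $(2p_1-2)+(2p_2-2)=2p-2$ other sites. $\square$

### Proof of Theorem 3

Rescale so that $R=1$, and translate the centroid to $z=0$. We prove the following claim by induction on $d$.

> Let $Z\subset\mathbb R^d$ be finite and contained in some unit ball, with $0$ in the interior of its convex hull. There is a finitely supported random vector $\theta$ with $\mathbb E\theta=0$ and $\mathbb E\|\theta\|\ge\sqrt d$, each value of which satisfies $\theta^\top z=1$ at $d$ linearly independent points of $Z$.

For $d=0$, take $\theta=0$.

*Step 1: A simplex.* For $d\ge1$, choose a minimal subset of $Z\setminus\{0\}$ whose convex hull contains $0$. It is the vertex set $\{z_0,\dots,z_\ell\}$ of a simplex with $0$ in its relative interior, and $\ell\ge1$. Let $W$ be its linear span.

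The barycentric coordinates on $W$ have the form $\lambda_i(1-\theta_i^\top z)$, with $\lambda_i>0$ and $\theta_i\in W$. They sum to one and reproduce $z$, so

$$
\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\theta_i=0,\qquad-\sum_i\lambda_iz_i\theta_i^\top=\mathrm{Id}_W .
$$

Let $o$ be the center of the unit ball. Taking traces gives

$$
\ell=-\sum_i\lambda_i\theta_i^\top(z_i-o)\le\sum_i\lambda_i\|\theta_i\|.
$$

Let $\theta'$ equal $\theta_i$ with probability $\lambda_i$. Then $\mathbb E\theta'=0$ and $\mathbb E\|\theta'\|\ge\ell$. Moreover, $\theta'^\top z=1$ at $\ell$ linearly independent vertices.

*Step 2: Projection.* Apply the induction hypothesis to the orthogonal projection of $Z$ onto $W^\perp$. It gives a random $\theta''\in W^\perp$ and random points $\zeta_1,\dots,\zeta_{d-\ell}\in Z$ whose projections are linearly independent and which satisfy $\theta''^\top\zeta_i=1$. Take these independent of $\theta'$.

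There is a unique linear map $C:W\to W^\perp$ such that $(Ca)^\top\zeta_i=-a^\top\zeta_i$ for all $a\in W$ and all $i$. Put

$$
\theta=\theta'+\theta''+C\theta'.
$$

Then $\theta^\top z=1$ at the $\ell$ vertices from Step 1 and at every $\zeta_i$, and these $d$ points are linearly independent. By independence, $\mathbb E\theta=0$. Jensen's inequality, applied first given $\theta''$ and the $\zeta_i$ and then unconditionally, gives

$$
\mathbb E\|\theta\|\ge\mathbb E\sqrt{\ell^2+\|\theta''\|^2}\ge\sqrt{\ell^2+d-\ell}\ge\sqrt d .
$$

This proves the claim.

*Step 3: Conclusion.* Apply the claim to the sites. Every value of $(1,-\theta^\top)^\top$ is elementary, so $\theta^\top z\le1$ on $\mathcal S$. If $\mathcal S$ contains the ball with center $a$ and radius $r$, then $\theta^\top a+r\|\theta\|\le1$. Taking expectations gives $r\le1/\sqrt d$.

For a saturated design, $\ell=d$, and the same argument gives $r\le1/d$. An orthogonal foldover design is crossing-free by Theorem 2, and its convex hull is a cross-polytope of inradius $1/\sqrt d$. $\square$

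### Proof of Theorem 4

For each $u\ne0$, we have $x^\top u\ne0$ almost surely.

*Step 1: A dual formula.* The set

$$
\{\mathbb E[e(x)x]:\ e\text{ measurable},\ 0\le s_ue\le1\}
$$

is convex, and it is compact by weak-* compactness in $L^\infty$. Its support function is $v\mapsto\mathbb E[(s_ux^\top v)_+]$. Therefore, for $h\ge0$,

$$
h\le H(u)\iff \mathbb E[e(x)x]=h\mu\ \text{ for some }e\text{ with }0\le s_ue\le1.\tag{7}
$$

In particular, $H(u)\le1$.

*Step 2: Upper bound.* Let $\mathbb E_n$ and $\mathbb P_n$ denote empirical averages and frequencies. Slabs form a VC class. The functions $(s_ux^\top v)_+$ with $\|v\|\le1$ are products of $|x^\top v|$ and indicators of a VC class of sets. Both families are uniformly bounded on the support and satisfy a uniform strong law. Work on the event of probability one on which these laws hold and $\bar x\to\mu$.

Suppose $h=\limsup_ng_n(x^*)>0$. Along a subsequence, there are crossing pairs with level differences $h_n\to h$. Passing to a further subsequence, their normalized differences $u_n=(b'-b)/\|b'-b\|$ converge to a unit vector $u$ with $x^{*\top}u\le0$.

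Fix $\eta>0$ and a vector $v$ with $\mu^\top v=1$. For large $n$, the signs of $x^\top u_n$ and $x^\top u$ agree at every support point with $|x^\top u|>\eta$. Lemma 1 then gives

$$
h_n\,\bar x^\top v\le\mathbb E_n[(s_ux^\top v)_+]+C_v\,\mathbb P_n(|x^\top u|\le\eta),
$$

where $C_v$ bounds $|x^\top v|$ on the support. Let $n\to\infty$, then let $\eta\downarrow0$, and take the infimum over $v$. We obtain $h\le H(u)\le g(x^*)$.

*Step 3: Making the inequalities strict.* Let $0<h<g(x^*)$. Choose $u_0$ with $x^{*\top}u_0\le0$ and $H(u_0)>h$. Applying (7) at $H(u_0)$ and rescaling gives a function $e_0$ with

$$
\mathbb E[e_0x]=h\mu,\qquad 0\le s_{u_0}e_0\le h/H(u_0)<1.
$$

Since $\mathbb E[e_0]=h>0$, the set $A=\{|e_0|>\eta\}$ has positive probability for some $\eta>0$.

For $\varepsilon>0$, put $u=u_0-\varepsilon(1,0,\dots,0)^\top$, so that $x^{*\top}u<0$. The probability of $B_\varepsilon=\{s_u=s_{u_0}\}$ tends to one as $\varepsilon\downarrow0$. Define

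$$
e=e_0\mathbf 1_{B_\varepsilon}+\varepsilon s_u+(x^\top c_\varepsilon)\mathbf 1_{A\cap B_\varepsilon},
$$

where $c_\varepsilon$ is chosen to make $\mathbb E[ex]=h\mu$.

The matrix of this linear system converges to the positive definite matrix $\mathbb E[xx^\top\mathbf 1_A]$, and its right side tends to zero. Hence $c_\varepsilon$ exists for small $\varepsilon$ and tends to zero. Since $x$ is bounded, we may fix $\varepsilon$ so small that $s_ue$ lies in a compact subinterval of $(0,1)$ almost surely.

*Step 4: A normal simulator.* Let $\Phi$ be the standard normal distribution function, and set

$$
\sigma(x)=\frac{x^\top u}{\Phi^{-1}\big((1+e(x))/2\big)}.
$$

Outside a null set, this function is positive and bounded. For $Y(x)\sim\mathcal N(0,\sigma^2(x))$,

$$
\mathbb P(Y\le\pm x^\top u\mid x)=\frac{1\pm e(x)}2,\qquad
\mathbb E\big[x\,\mathbf 1\{Y\le\pm x^\top u\}\big]=\frac{1\pm h}2\,\mu .
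$$

Thus $\pm u$ minimize the population pinball loss at levels $(1\pm h)/2$. These minimizers are unique, because strictly increasing conditional distribution functions make the loss strictly convex.

The sample minimizers therefore converge almost surely to $\pm u$. The fitted upper quantile minus the fitted lower quantile at $x^*$ converges to $2x^{*\top}u<0$, which proves (b). It follows that $\liminf_ng_n(x^*)\ge h$ almost surely. Letting $h\uparrow g(x^*)$ along a sequence and using Step 2 proves (a).

*Step 5: Symmetric designs.* We show that

$$
H(u)=\big(1-2\,\mathbb P(x^\top u\le0)\big)_+ .\tag{8}
$$

Suppose first that $\mu^\top u\le0$. Any $e$ in (7) satisfies $e\,x^\top u\ge0$ and $\mathbb E[e\,x^\top u]=h\mu^\top u\le0$. Hence $e=0$ almost surely and $H(u)=0$. By symmetry, the right side of (8) is also zero.

Otherwise, scale $u$ so that $\mu^\top u=1$, and write $x^\top u=1+\xi$. The variable $\xi$ changes sign under reflection about $\mu$. Taking $e=\mathbf 1\{|\xi|<1\}$ in (7) gives $H(u)\ge\mathbb P(|\xi|<1)$.

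For the reverse inequality, take $v=(2,0,\dots,0)^\top-u$ in (6). Then $x^\top v=1-\xi$ and

$$
H(u)\le\mathbb E\big[(1-\xi)\mathbf 1\{|\xi|<1\}\big]=\mathbb P(|\xi|<1)=1-2\,\mathbb P(x^\top u\le0).
$$

This proves (8). Taking the supremum over $u\ne0$ with $x^{*\top}u\le0$, and using $\operatorname{dep}(x^*)\le1/2$, gives (c). $\square$
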